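# A short proof of the oracle inequality for adaptive estimation of convolutions of densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau, Comte and Navarro (2013) estimate the $m$-fold convolution $g$ of a density $f$ by a Fourier estimator with a Goldenshluger–Lepski bandwidth. We give a one-page proof of their oracle inequality, with explicit constants, for square integrable $f$ and a large enough penalty constant. The proof integrates a single inequality that holds at each frequency. It needs no union bound, no higher moments and no risk bound at a fixed bandwidth. Their rates follow when $f$ has Sobolev smoothness $\beta$ and $g$ has smoothness $m\beta$. The square integrability of $f$ and the smoothness of $g$ are used in the original proof but omitted from the corresponding statements. Examples show that, for $m\ge2$, neither assumption can simply be dropped.

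**AMS Subject Classifications:** 62G07, 62G20.

**Keywords.** Convolution of densities. Goldenshluger–Lepski method. Oracle inequality. Empirical characteristic function.

## 1 Introduction

### 1.1 Problem statement and motivations

We observe independent real random variables $X_1,\dots,X_n$, $n\ge2$, with a common unknown density $f$. For a fixed integer $m\ge1$, the target is the density $g=f\star\dots\star f$ of a sum of $m$ independent copies of $X_1$. In insurance, for instance, $g$ describes the total cost of $m$ claims.

Convolution smooths, so $g$ can often be estimated at the parametric rate. Theorem 3.1 of Chesneau, Comte and Navarro (2013), cited below as CCN, quantifies this for an estimator that does not use the smoothness of $f$. Our purpose is to simplify its proof. All references to CCN are to the first HAL version; we have not had access to later ones.

### 1.2 Previous work

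Estimators of $g$ go back to Frees (1994), who smoothed sums of observations, and to Saavedra and Cao (2000), who convolved a kernel estimator with itself. Root-$n$ limit theory is developed in Schick and Wefelmeyer (2004) and Giné and Mason (2007).

CCN raise the empirical characteristic function to the power $m$, truncate it, and select the truncation by the method of Goldenshluger and Lepski (2011). Their proof first bounds the risk at a fixed bandwidth. It then makes two three-term decompositions involving auxiliary smoothed functions, and replaces a supremum by a sum over $n^m$ bandwidths. The terms of this sum are controlled by the inequalities of Bernstein, Cauchy–Schwarz and Rosenthal, the last up to order $4m$.

For kernel estimators of $f$ itself, Lacour and Massart (2016) analyse the selection rule through concentration of suprema of empirical processes. Duval and Kappus (2019) and Ammous, Dedecker and Duval (2023) need only Hoeffding's inequality for the empirical characteristic function, but they study different procedures, based on thresholding.

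### 1.3 Contributions and relation to prior work

We prove that, at every frequency, twice the squared error is at most the penalty per unit of frequency plus a small nonnegative excess. The total excess is one random variable $R$, which does not depend on the bandwidth. Two integrations then give, for every sample,
$$\text{loss}\ \le\ 5\min_h\big(\text{squared bias}+\text{penalty}\big)+3R .$$
The only probabilistic task is to bound $\mathbb E(R)$. A variance computation and Hoeffding's inequality do this when $f\in\mathbb L_2(\mathbb R)$ and the penalty constant is large enough.

Several ingredients are borrowed. From CCN we keep the separation of the error into a linear and a top-order term, and the comparison of the latter with the penalty per unit of frequency. The deviation event is also theirs, following Neumann (1997). The use of Hoeffding's inequality follows Duval and Kappus (2019), and sample-by-sample oracle inequalities are a feature of Goldenshluger and Lepski (2011). The simplification comes from making the comparison with the penalty once, before any bandwidth is introduced, so that one remainder serves for both the criterion and the loss.

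**Two corrections to the statement.** For $m\ge2$, Theorem 3.1 of CCN is false if read literally.

- Its oracle inequality assumes only $g\in\mathbb L_2(\mathbb R)$, whereas the proof uses $f\in\mathbb L_2(\mathbb R)$, in (5.11) and (5.24).
- Its rates assume only that $f$ has Sobolev smoothness $\beta$, whereas the proof uses that $g$ has smoothness $m\beta$. This is derived in their Remark 3.1 from the incorrect assertion that a continuous integrable function is bounded.

We prove all the conclusions of the theorem under the assumptions that its proof uses, with a weaker integrability condition for $m\ge3$. Separately, we give counterexamples to both literal statements and find the rate of the estimator on the whole Sobolev ball, up to a power of $\log\log n$.

### 1.4 Paper organization

Section 2 recalls the estimator and Section 3 states the results. Section 4 contains the proofs. The proof of the main theorem consists of Sections 4.1 and 4.2.1.

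## 2 Estimation procedure

### 2.1 Notations

Write $f^*(t)=\int f(x)e^{-itx}dx$, so that $g^*=(f^*)^m$, and $a_+=\max(a,0)$. For $\alpha,L>0$, the Sobolev ball $\mathcal S(\alpha,L)$ consists of the functions $\psi\in\mathbb L_1(\mathbb R)\cap\mathbb L_2(\mathbb R)$ with
$$\int(1+t^2)^\alpha|\psi^*(t)|^2dt\le L .$$
We use the measure $\mu(dt)=dt/(2\pi)$ and the intervals $I_h=[-\pi/h,\pi/h]$, for which $\mu(I_h)=1/h$. Finally, set
$$B(h)=\int_{I_h^c}|g^*|^2d\mu,\qquad p=\max(m-1,1),\qquad J=\int|f^*|^{2p}d\mu .$$
Since $|f^*|\le1$ and $1\le p\le m$, Plancherel's theorem gives $\|g\|_2^2\le J\le\|f\|_2^2$.

### 2.2 Estimator

Define
$$\tilde f^*(t)=\frac1n\sum_{v=1}^ne^{-itX_v},\qquad u=(\tilde f^*)^m,\qquad \hat g_h(x)=\int_{I_h}u(t)e^{itx}\mu(dt).$$
If $g\in\mathbb L_2(\mathbb R)$, Plancherel's theorem gives
$$\|\hat g_h-g\|_2^2=\int_{I_h}|u-g^*|^2d\mu+\int_{I_h^c}|g^*|^2d\mu. \tag{2.1}$$

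### 2.3 A selection method for $h$

The bandwidth grid is $\mathcal H_n=\{1/k:\ k=1,\dots,n^m\}$. For a constant $\kappa>0$, the penalty is
$$V(h)=\frac\lambda h=\lambda\,\mu(I_h),\qquad \lambda=2\pi\kappa\Big(\frac{\log n}{n}\Big)^m .$$
With $\hat g_{h,h'}=\hat g_{\max(h,h')}$, put
$$A(h)=\max_{h'\in\mathcal H_n}\Big(\|\hat g_{h,h'}-\hat g_{h'}\|_2^2-V(h')\Big)_+=\max_{h'\in\mathcal H_n}\Big(\int_{I_{h'}\setminus I_h}|u|^2d\mu-V(h')\Big)_+ . \tag{2.2}$$
The selected bandwidth $\hat h$ minimizes $A+V$ over $\mathcal H_n$, with ties broken by any fixed rule.

**Remark 2.1.** Formula (2.2) is the criterion analysed in CCN; see their (5.17). Their Section 2.3 misprints $\hat g_{h'}$ as $\hat g_h$, which would force $\hat h=1$. We have also made the signs in the Fourier exponents consistent.

## 3 Results

### 3.1 Performances of $\hat g_{\hat h}$

**Theorem 3.1.** *Let $m\ge1$, $n\ge2$ and $\kappa\ge(16(m+1))^m/\pi$.*

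**Upper bound for the global $\mathbb L_2$-risk.** *If $J<\infty$, and in particular if $f\in\mathbb L_2(\mathbb R)$, then*
$$\mathbb E\big(\|\hat g_{\hat h}-g\|_2^2\big)\le5\min_{h\in\mathcal H_n}\big(B(h)+V(h)\big)+\frac{6\cdot4^mJ+96}{n}. \tag{3.1}$$

**Rates of convergence.** *If $f\in\mathcal S(\beta,L)$ and $g\in\mathcal S(\alpha,M)$, then $\mathbb E(\|\hat g_{\hat h}-g\|_2^2)\le Cr_n$, where $C$ depends only on $m,\kappa,\alpha,L,M$, and*

| Case | $2\alpha(m-1)>1$ | $2\alpha(m-1)\le1$ |
|---|---|---|
| $r_n$ | $n^{-1}$ | $(\log n/n)^{2m\alpha/(2\alpha+1)}$ |

Inequality (3.1) implies the oracle inequality of CCN, whose right-hand side contains a further nonnegative term $1/(hn^m)$. Two values of $\alpha$ are of interest.

**The value $\alpha=m\beta$.** This gives exactly cases (vii) and (viii) of CCN. The rate is $n^{-1}$ if $m\ge2$ and $\beta>1/(2m(m-1))$, and $(\log n/n)^{2m^2\beta/(2m\beta+1)}$ otherwise. The value is admissible when $m=1$. It is also admissible whenever
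$$D=\sup_t\,(1+t^2)^\beta|f^*(t)|^2<\infty,$$
as Remark 3.1 of CCN takes for granted. Indeed, then $(1+t^2)^{m\beta}|g^*|^2\le D^{m-1}(1+t^2)^\beta|f^*|^2$, so $g\in\mathcal S(m\beta,D^{m-1}L)$.

**The value $\alpha=\beta$.** This is admissible for every $f\in\mathcal S(\beta,L)$, with $M=L$, because $|g^*|\le|f^*|$.

### 3.2 Necessity of the assumptions

The next result is not used in the proof of Theorem 3.1. A *rule* means any measurable choice $\check h\in\mathcal H_n$ based on the data.

**Proposition 3.1.** *Let $m\ge2$.*

**(i)** *If $g\in\mathbb L_2(\mathbb R)$ and $J=\infty$, then $n\,\mathbb E(\|\hat g_{\check h}-g\|_2^2)\to\infty$ for every rule. There is such a density $f$ for which, for every $\kappa>0$,*
$$\liminf_{n\to\infty}\ n\min_{h\in\mathcal H_n}\Big(\frac1{hn^m}+B(h)+V(h)\Big)<\infty .$$

**(ii)** *For all $\beta,L>0$, there is a density $f\in\mathcal S(\beta,L)$ such that, for some $c>0$ and infinitely many $n$, every rule satisfies*
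$$\mathbb E\big(\|\hat g_{\check h}-g\|_2^2\big)\ge c\,n^{-2m\beta}(\log\log n)^{-4m}. \tag{3.2}$$
*If moreover $\beta\le1/(2(m-1))$ and $\kappa$ is as in Theorem 3.1, then, for some $c>0$ and infinitely many $n$,*
$$\mathbb E\big(\|\hat g_{\hat h}-g\|_2^2\big)\ge c\Big(\frac{\log n}n\Big)^{2m\beta/(2\beta+1)}(\log\log n)^{-4m}. \tag{3.3}$$

By (i), the oracle inequality fails under the sole assumption $g\in\mathbb L_2(\mathbb R)$, whatever $\kappa$ is, even if its constant may depend on $f$.

For $\beta<1/(2m)$ we have $2m\beta<\min\{1,\,2m^2\beta/(2m\beta+1)\}$. Thus (3.2) contradicts the rates printed in CCN, again for every $\kappa$.

For $\kappa$ as in Theorem 3.1, combining (3.3) with the case $\alpha=\beta$ settles the question. The printed rates hold on all of $\mathcal S(\beta,L)$ if and only if $m=1$, or $m\ge2$ and $\beta>1/(2(m-1))$.

## Conclusion and perspectives

The proof of (3.1) uses neither the number of the sets $I_h$ nor the fact that they are nested. It uses only that they lie in one set of $\mu$-measure $n^m$. The grid can therefore be refined at no cost. The method does need the logarithm in the penalty, and we do not address the question, raised by CCN, of removing it from the rates.

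## 4 Proofs

### 4.1 Intermediary results

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. If $Y_1,\dots,Y_n$ are i.i.d. with values in $[-1,1]$, then for $s>0$,
$$\mathbb P\Big(\Big|\frac1n\sum_{v=1}^nY_v-\mathbb E(Y_1)\Big|\ge s\Big)\le2e^{-ns^2/2}.$$

**Lemma 4.1.** *For $\kappa$ as in Theorem 3.1, there is a random function $\rho\ge0$ such that*
$$2|u-g^*|^2\le\lambda+\rho\quad\text{on }\mathbb R, \tag{4.1}$$
*and $R=\int_{I_{1/n^m}}\rho\,d\mu$ satisfies $\mathbb E(R)\le(2\cdot4^mJ+32)/n$.*

**Proof.** Set $\varepsilon=\tilde f^*-f^*$, $\delta^2=4(m+1)\log n/n$ and
$$\rho=2\cdot4^m|f^*|^{2p}|\varepsilon|^2+8\cdot\mathbf 1_{\{|\varepsilon|>\delta\}} .$$
Each monomial in the binomial expansion of $(f^*+\varepsilon)^m-(f^*)^m$ is bounded in modulus by the larger of the two extreme ones. Hence
$$|u-g^*|\le2^m\max\big(|\varepsilon|^m,\ |f^*|^p|\varepsilon|\big),$$
where for $m=1$ the first entry suffices. Where $|\varepsilon|\le\delta$, this gives (4.1), because $2\cdot4^m\delta^{2m}\le\lambda$ by the choice of $\kappa$. Elsewhere, (4.1) follows from $|u-g^*|\le2$.

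For each $t$, we have $\mathbb E(|\varepsilon(t)|^2)=(1-|f^*(t)|^2)/n\le1/n$. Hoeffding's inequality for the real and imaginary parts, with $s=\delta/\sqrt2$, gives
$$\mathbb P(|\varepsilon(t)|>\delta)\le4e^{-n\delta^2/4}=4n^{-m-1}.$$
Integrating over $I_{1/n^m}$, which has $\mu$-measure $n^m$, proves the bound on $\mathbb E(R)$. $\square$

### 4.2 Proof of the main results

#### 4.2.1 Proof of Theorem 3.1

**Upper bound for the global $\mathbb L_2$-risk.** By (4.1) and $|a+b|^2\le2|a|^2+2|b|^2$,
$$|u|^2\le2|g^*|^2+\lambda+\rho,\qquad |g^*|^2\le2|u|^2+\lambda+\rho. \tag{4.2}$$
Fix $h\in\mathcal H_n$. For any $h'\in\mathcal H_n$, the first inequality gives
$$\int_{I_{h'}\setminus I_h}|u|^2d\mu\le2B(h)+V(h')+R .$$
So $A(h)\le2B(h)+R$, and the minimality of $\hat h$ yields
$$A(\hat h)+V(\hat h)\le2B(h)+V(h)+R. \tag{4.3}$$

Now write the loss as in (2.1). Use (4.1) on $I_{\hat h}$ and the second inequality of (4.2) on $I_h\setminus I_{\hat h}$. The remaining frequencies lie in $I_h^c$. Therefore
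$$
\begin{aligned}
\|\hat g_{\hat h}-g\|_2^2&\le\int_{I_{\hat h}}(\lambda+\rho)\,d\mu+\int_{I_h\setminus I_{\hat h}}\big(2|u|^2+\lambda+\rho\big)\,d\mu+B(h)\\
&\le V(\hat h)+2\big(A(\hat h)+V(h)\big)+V(h)+R+B(h)\\
&\le5B(h)+5V(h)+3R .
\end{aligned}
$$
The second line uses the definition (2.2) of $A(\hat h)$, with $h'=h$, and the disjointness of the two domains of integration. The third uses (4.3). Taking expectations and applying Lemma 4.1 proves (3.1).

**Rates of convergence.** The assumptions give $J\le L$ and $B(h)\le Mh^{2\alpha}$. For $n\ge3$, the number $x=(n/\log n)^{m/(2\alpha+1)}$ lies in $[1,n^m]$. Then $h=1/\lceil x\rceil$ belongs to $\mathcal H_n$, and
$$B(h)+V(h)\le Mx^{-2\alpha}+2\lambda x=(M+4\pi\kappa)\Big(\frac{\log n}n\Big)^{2m\alpha/(2\alpha+1)}. \tag{4.4}$$
The exponent exceeds $1$ exactly when $2\alpha(m-1)>1$, so (3.1) gives both cases. For $n=2$, take $h=1$ and enlarge $C$. $\square$

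#### 4.2.2 Proof of Proposition 3.1

Below, $c$ and $C$ are positive constants, independent of $n$ and $j$, that may change between occurrences. Let $\Lambda(t)=(1-|t|)_+$. It is the Fourier transform of the density $w(x)=(1-\cos x)/(\pi x^2)$.

**Proof of (i).** By (2.1), every rule satisfies
$$\|\hat g_{\check h}-g\|_2^2\ge\int\min\big(|u-g^*|^2,|g^*|^2\big)\,d\mu .$$
Fix $t$ with $f^*(t)\ne0$, so that $n|g^*(t)|^2\to\infty$. By the central limit theorem and the delta method, $\sqrt n\,(u-g^*)(t)$ converges in law to $mf^*(t)^{m-1}Z$, where $\mathbb E(|Z|^2)=1-|f^*(t)|^2$. Apply Fatou's lemma to this convergence in law, and then to the integral in $t$:
$$\liminf_{n\to\infty}n\,\mathbb E\big(\|\hat g_{\check h}-g\|_2^2\big)\ge m^2\int|f^*|^{2m-2}\big(1-|f^*|^2\big)\,d\mu=m^2\big(J-\|g\|_2^2\big)=\infty .$$

For the example, let $T_1=2$ and $T_{j+1}=T_j^{4m}$. Let $f$ be the mixture of the densities $T_jw(T_jx)$ with
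$$f^*(t)=c\sum_{j\ge1}T_j^{-1/(2m-1)}\Lambda(t/T_j),$$
where $c$ normalizes the weights. The terms are nonnegative, and the $\mathbb L_q$-norm of the $j$-th is proportional to $T_j^{1/q-1/(2m-1)}$.

For $q=2m-2$ these norms are unbounded, so $J=\infty$. For $q=2m$ they decrease at least geometrically, so $g\in\mathbb L_2(\mathbb R)$. The first $j$ terms vanish outside $I_{1/T_j}$, so Minkowski's inequality gives
$$B(1/T_j)\le CT_{j+1}^{-1/(2m-1)}\le CT_j^{-2}.$$
Take $n=T_j^2$ and $h=1/T_j$. Then $B(h)\le C/n$ and $1/(hn^m)+V(h)\le C(\log n)^mn^{1/2-m}=o(1/n)$. This proves (i).

**Proof of (ii).** Now let $T_j=2^{2^j}$ and $\sigma_j=sT_j^{2\beta}$, where $s=\max(1,6\cdot5^\beta/L)$. Define
$$f_j(x)=\sigma_j^{-1}w(x/\sigma_j)\big(1+\cos(T_jx)\big),\qquad f=\sum_{j\ge1}\frac{f_j}{j(j+1)} .$$
We have
$$f_j^*(t)=\Lambda(\sigma_jt)+\tfrac12\Lambda\big(\sigma_j(t-T_j)\big)+\tfrac12\Lambda\big(\sigma_j(t+T_j)\big).$$
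In particular $f_j^*(0)=1$, so $f_j$ and $f$ are densities. The function $f_j^*$ takes values in $[0,1]$ and is supported on a subset of $[-2T_j,2T_j]$ of length at most $6/\sigma_j$. Hence
$$\int(1+t^2)^\beta|f_j^*(t)|^2dt\le6\cdot5^\beta/s\le L,$$
and $f\in\mathcal S(\beta,L)$ by Jensen's inequality.

On $[T_j,T_j+1/(2\sigma_j)]$ we have $f^*\ge1/(4j(j+1))$. Therefore
$$B(h)\ge c\,T_j^{-2\beta}j^{-4m}\qquad\text{whenever }\pi/h\le T_j .$$
Let $K_n\to\infty$ be a positive sequence with $K_{n+1}\le CK_n$ and $K_n\le Cn^m$. For large $j$, let $n$ be the largest integer with $\pi K_n\le T_j$. Then $T_j\le CK_n$ and $j\le C\log\log n$. So, for infinitely many $n$, by (2.1),
$$\|\hat g_h-g\|_2^2\ge B(h)\ge c\,K_n^{-2\beta}(\log\log n)^{-4m}\qquad\text{for all }h\text{ with }1/h\le K_n. \tag{4.5}$$
The choice $K_n=n^m$ proves (3.2).

Finally, let $\beta\le1/(2(m-1))$, so that $2m\beta/(2\beta+1)\le1$. Combining (4.3), Lemma 4.1 and (4.4) with $\alpha=\beta$ gives
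$$\mathbb E\big(V(\hat h)\big)\le C(\log n/n)^{2m\beta/(2\beta+1)} .$$
After division by $\lambda$, this reads $\mathbb E(1/\hat h)\le K_n/2$, with $K_n=C(n/\log n)^{m/(2\beta+1)}$. By Markov's inequality, $1/\hat h\le K_n$ with probability at least $1/2$. Now (4.5) gives (3.3). $\square$
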